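# Capped pessimism: minimax regret for offline-to-online reinforcement learning under partial coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline-to-online learning in episodic Markov decision processes (MDPs) with unknown transitions. The learner receives $M$ logged trajectories and then acts for $T$ episodes. Pessimism competes only with policies that the data cover, while optimism pays the full cost of exploration. For bandits, algorithms that alternate between the two nearly match the better one. We show that in an MDP the regret can be polynomially smaller than both guarantees, and we determine its order.

Suppose there are $N$ states over all layers and $A$ actions, and returns lie in $[0,1]$. Suppose also that an optimal policy has concentrability $C$ except on a fraction $\sigma$ of its trajectories. Up to logarithmic factors, for all $M$ and $T$, the minimax regret is
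$$
\min\Big\{T,\;T\sqrt{\tfrac{NC}{M}},\;\sqrt{N(C\wedge A)T}\Big\}+\min\Big\{\bar\sigma T,\;\sqrt{\bar\sigma NAT}\Big\},\qquad \bar\sigma=\min\Big\{1,\sigma+\tfrac{NC}{M}\Big\}.
$$
It is attained by optimistic value iteration with a capped pessimistic penalty. The main theorem bounds the regret of this algorithm against every policy at once, charging each trajectory of that policy the smaller of a pessimistic and an optimistic price. We also prove that the resulting trade-off with the regret against the logging policy is unavoidable, and we extend the upper bound to linear MDPs.

## 1 Introduction

A learner that starts from logged data must decide how far to trust them. The Lower Confidence Bound (LCB) principle keeps to what the data support and never repairs their omissions. The Upper Confidence Bound (UCB) principle repairs every omission, including those that do not matter.

Sentenac, Lee and Szepesvári (2025) asked when and how a learner should pass from the first principle to the second. For multi-armed bandits they gave an algorithm, OtO, that plays UCB while a budget allows and LCB otherwise. It has guarantees against both the optimal arm and the logging policy. They named reinforcement learning as a direction for further work.

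MDPs have a feature that bandits lack. An arm is either well sampled or not, but a policy can be well sampled on most of its trajectories and unsampled on the rest. Suppose the data are plentiful and an optimal policy leaves their support with probability $\sigma$. LCB then guarantees regret $\sigma T$, and UCB guarantees $\sqrt{NAT}$.

The better of these two guarantees is the wrong target. We show that the minimax regret is $\min\{\sigma T,\sqrt{\sigma NAT}\}$, even though the learner is not told where the data fail. For $\sigma=\sqrt{NA/T}$, both classical guarantees grow as $T^{1/2}$, while the minimax regret grows as $T^{1/4}$.

Our first contribution is an algorithm with one tuning parameter, together with a regret bound against all policies (Theorem 1). The second is the minimax regret under partial coverage, with no restriction on either sample size (Theorem 2). Its two extremes are the optimal offline and online rates, and it locates the horizons at which exploration starts to pay. The third is a lower bound on the trade-off between the two regrets of Sentenac et al., which the algorithm matches (Theorem 3).

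## 2 Related Works

**Offline Learning**: Pessimism needs coverage of only the comparator policy (Rashidinejad et al., 2021; Xie et al., 2021). Li et al. (2024) obtained the optimal tabular rate for all sample sizes, and we use their subsampling device. Rajaraman et al. (2020) showed that the mass of unobserved states limits imitation learning. The term $NC/M$ in $\bar\sigma$ has the same origin.

**Online Learning**: Azar et al. (2017) obtained the optimal regret for large $T$ through the law of total variance. Zhang et al. (2024) removed the restriction on $T$, using the monotone bonuses of Zhang et al. (2021), doubling batches, and a union bound over update schedules. We borrow all of these ideas. Their union bound costs about $NA$ in total, which can exceed the entire regret here, so we prove a version that charges only for the updates that occur.

Lattimore (2015) characterized the achievable arm-by-arm regret bounds for bandits by subtracting an arm-dependent constant from an optimistic index. This is the closest ancestor of our algorithm. Theorem 3 combines his lower-bound argument with an MDP in the style of Domingues et al. (2021).

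**Offline-to-Online**: OtO builds on conservative bandits (Wu et al., 2016), and Chandak et al. (2026) extended it to linear bandits. Yang et al. (2022) give budget-based reductions for MDPs. The bounds of these methods against the optimum contain the regret of the underlying optimistic algorithm.

Existing regret bounds for MDPs with offline data are of two kinds. Song et al. (2023) assume single-policy coverage and obtain computational benefits, but do not improve on the online rate. Tan and Xu (2024), Tan et al. (2024), Huang et al. (2025) and Wu et al. (2026) warm-start optimism, and their gains require data on suboptimal actions. Huang et al. point out that data from an optimal policy need not reduce the regret of such methods at all.

Li et al. (2023) introduced single-policy *partial* concentrability and showed that it reduces the number of online episodes needed to *output* a good policy. Their exploration ignores rewards and has no regret guarantee. To our knowledge, no earlier regret bound improves on the online rate under this kind of coverage.

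## 3 Setting and Notation

The MDP has $H$ layers of $S$ states, so $N=SH$ states in all, and $A$ actions. Episodes start at a fixed state $s_1$. Playing a pair $x=(s,a)$ produces an outcome $(r,s')\sim P_x$, with $s'$ in the next layer. The laws $P_x$ are unknown. All value functions vanish after layer $H$.

Rewards are nonnegative. From any state and under any policy, the rewards collected until the end of the episode sum to at most $1$ almost surely. For rewards in $[0,1]$ at each step, multiply all upper and lower bounds by $H$.

Let $J(\pi)$ be the value of a policy $\pi$. Let $d^\pi(s)$ and $d^\pi(x)$ be its probabilities of visiting $s$ and $x$, and write $x_1,\dots,x_H$ for the pairs on a trajectory. The learner plays $\pi_i$ in episode $i$, and its regret against $\pi$ is
$$
R^\pi(t)=\sum_{i=1}^t\big(J(\pi)-J(\pi_i)\big).
$$
We write $R(t)$ when $\pi$ is optimal. There are two models of offline data, with $M\ge1$ in both.

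* **Fixed counts.** For each pair $x$ the learner has $m(x)\ge 0$ independent draws from $P_x$, and $M=\sum_x m(x)$. This is the model of Sentenac et al.
* **Logged trajectories.** The learner has $M$ independent trajectories of an unknown Markov policy $\mu$, the logging policy. We write $R^{\log}=R^\mu$.

A deterministic Markov policy $\pi$ is **$(C,\sigma)$-covered**, for $C\ge1$ and $\sigma\in[0,1]$, if
$$
\mathbb P_\pi\big(d^\pi(x_h)>C\,d^\mu(x_h)\text{ for some }h\big)\le\sigma .
$$
The case $\sigma=0$ is single-policy concentrability. The condition of Li et al. (2023) with parameters $(C,\sigma)$ implies ours with $(C,\min\{1,H\sigma\})$.

The letter $c$ denotes positive universal constants. The symbol $\lesssim$ also hides powers of $\log(2NAMT/\delta)$. We set $1/0=\infty$. Two standard facts will be used repeatedly.

**Lemma 1.** *Let $L>0$. Each of the following one-sided bounds fails with probability at most $e^{-L}$.*

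*(a) The mean of $n$ i.i.d. variables in $[0,1]$ with variance at most $v$ deviates from its expectation, in a given direction, by at most $\sqrt{2vL/n}+L/n$.*

*(b) For an adapted sequence $X_i\in[0,K]$ with conditional means $\bar X_i$, and all $t$ simultaneously,*
$$
\sum_{i\le t}\bar X_i\le2\sum_{i\le t}X_i+2KL,\qquad \sum_{i\le t}X_i\le2\sum_{i\le t}\bar X_i+KL .
$$

*Proof*: Part (a) is Bernstein's inequality. For (b), use $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$, and apply Ville's inequality to the resulting supermartingales. $\square$

**Lemma 2.** *Let $X_1,\dots,X_{H+1}\in[0,1]$ be adapted, with $\mathbb E[X_{h+1}|\mathcal F_h]\ge X_h-q_h$ for adapted $q_h\ge0$. Let $0\le u_1\le\dots\le u_H\le1$ be adapted, and let $\tau\le H+1$ be a stopping time. Then*
$$
\mathbb E\sum_{h<\tau}u_h\operatorname{Var}(X_{h+1}|\mathcal F_h)\le\mathbb E[u_HX_\tau^2]+2\,\mathbb E\sum_{h<\tau}u_hq_h .
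$$

*Proof*: The conditional variance is at most $\mathbb E[X_{h+1}^2-X_h^2|\mathcal F_h]+2q_h$. Summation by parts gives $\sum_{h<\tau}u_h(X_{h+1}^2-X_h^2)\le u_HX_\tau^2$. $\square$

## 4 Capped Pessimism (CaP) Algorithm

An upper confidence bound becomes a lower one if we subtract a large multiple of the offline confidence width. CaP subtracts such a penalty, but caps it. It is therefore pessimistic at pairs where the cap does not bind. Elsewhere it is optimistic until the online confidence width falls below the cap. The choice is made pair by pair, inside the Bellman backup.

The tuning parameter is a budget $B$, equal to $0$ or at least $N$. Set
$$
L=\log\frac{32NAHT}{\delta},\quad \eta=2^{-8},\quad\kappa=2^{14},\quad
\lambda=\min\Big\{1,\frac{NA}{B}\Big\},\quad\gamma=\frac MB+\frac{2\kappa L\lambda}{\eta}.
$$
The constants are not optimized.

**Subsampling.** Logged trajectories are first reduced to counts. Split them into two groups of $M'=\lfloor M/2\rfloor$. If the first group visits $s$ exactly $k$ times, let $m(s)=\max\{0,\lfloor k/4-2L\rfloor\}$. Keep the first $m(s)$ transitions from $s$ in the second group, or all of them if there are fewer. Let $m(s,a)$ be the number of kept transitions with action $a$.

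**The penalty.** Define the Bernstein width $b(v,z)=\min_{0<\zeta\le\eta}(\zeta v+z/\zeta)$, which is of order $\sqrt{vz}+z$. The penalty of a pair $x$ at variance $v$ is
$$
\psi_x(v)=\min\Big\{b\Big(v,\frac{\kappa L}{m(x)}\Big),\ \frac{\gamma}{m(x)},\ \lambda v\Big\},\tag{1}
$$
where the last entry is omitted if $\lambda>\eta$. The penalty always uses the *offline* count.

If $B>0$, every state also gets an imitation action, "im". It draws $a$ with probability proportional to $m(s,a)$, or uniformly if all these counts vanish. We treat $(s,\mathrm{im})$ as a separate pair with no offline data and penalty $\psi(v)=\eta v$.

**The index.** Each pair has a current batch of $n$ outcomes, initially its offline sample. Given $V$ on the next layer, let $\hat y_V$ and $\hat v_V$ be the empirical mean and variance (with divisor $n$) of $r+V(s')$ over this batch. Set
$$
Q(x)=\Big[\hat y_V+b\big(\hat v_V,2L/n\big)-\psi_x(\hat v_V)\Big]_0^1,\qquad V(s)=\max_aQ(s,a),\tag{2}
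$$
where $[\cdot]_0^1$ clips to $[0,1]$. If $\psi_x\equiv\infty$, set $Q(x)=0$. Otherwise, if $n=0$, set $Q(x)=1$.

> **Algorithm 1: CaP.** For $t=1,\dots,T$:
> 1. Compute $Q_t$ and $V_t$ from (2), from layer $H$ back to layer $1$.
> 2. Play the greedy policy $\pi_t$.
> 3. If $B>0$, *record* the outcome of each visited pair with $Q_t(x)>0$ in that pair's next batch.
> 4. When a next batch holds $\max\{1,2n\}$ outcomes, it replaces the current batch.

For a trajectory, let $I=\sum_{h=1}^H1/m(x_h)$. The **price** of a policy is
$$
\rho_B(\pi)=\mathbb E_\pi\Big[\min\big\{\sqrt{LI},\ \gamma I,\ \lambda\big\}\Big].
$$

**Theorem 1.** *In either data model, for every MDP, with probability at least $1-\delta$, the following holds for all $t\le T$ and all policies $\pi$:*
$$
R^\pi(t)\le c\,t\,\rho_B(\pi)+c\,BL\log(4T).
$$

*Sketch of Proof*: We compare $V_t$ with the optimal value $V^\dagger$ of a fixed penalized problem. This value is at least $J(\pi)-c\rho_B(\pi)$, and $V_t\ge V^\dagger$. Although $V_t(s_1)$ can exceed $J(\pi_t)$, the total excess over all episodes is at most about $B$. The full proof is in Section 6. $\square$

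The three entries of the price correspond to three ways of competing with a trajectory. The first relies on the offline estimates. The second explores in proportion to the offline counts. The third explores everywhere. The minimum is *inside* the expectation, which is why the bound can be far below both the LCB and the UCB guarantee. With $B=0$, CaP is an LCB algorithm.

**Remark 1 (unknown horizon).** Restart CaP from the offline data at episodes $1,2,4,\dots$. In epoch $j\ge0$ use horizon $2^j$, confidence $2^{-j-1}\delta$ and any admissible budget $B_j$. Summing Theorem 1 over epochs gives, with probability at least $1-\delta$, for all $t$ and $\pi$,
$$
R^\pi(t)\lesssim\sum_{j\le\log_2t}\big(B_j+2^j\rho_{B_j}(\pi)\big),
$$
where each price uses the counts and logarithm of its epoch.

## 5 Regret Analysis under Partial Coverage

This section uses logged trajectories, and its proofs are in the appendix. Table 1 summarizes the results when $M$ is large enough for the terms containing it to be negligible.

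| | $T\le NA/\sigma$ | $NA/\sigma\le T\le NA/\sigma^2$ | $T\ge NA/\sigma^2$ |
|---|---|---|---|
| Better of the LCB and UCB guarantees | $\sigma T$ | $\sigma T$ | $\sqrt{NAT}$ |
| CaP, and the lower bound | $\sigma T$ | $\sqrt{\sigma NAT}$ | $\sqrt{\sigma NAT}$ |

*Table 1: Regret against a $(C,\sigma)$-covered optimal policy, ignoring logarithms.*

Recall that $\bar\sigma=\min\{1,\sigma+NC/M\}$. Let $N_\mu\le NA$ be the number of pairs with $d^\mu(x)>0$.

**Corollary 1.** *With probability at least $1-\delta$, for all $t\le T$, CaP satisfies $R^{\log}(t)\lesssim B+t\sqrt{N_\mu/M}$. On the same event, for all $C$, $\sigma$ and all $(C,\sigma)$-covered $\pi$,*
$$
R^\pi(t)\lesssim B+t\min\Big\{1,\sqrt{\frac{NC}M},\frac{N(C\wedge A)}{B}\Big\}+t\,\bar\sigma\min\Big\{1,\frac{NA}B\Big\}.
$$

### 5.1 Minimax regret

Let $\mathcal R^*(T)$ be the infimum over algorithms of the supremum of $\mathbb E[R(T)]$. The supremum is over all MDPs and logging policies for which some optimal policy is $(C,\sigma)$-covered. Define
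$$
\varepsilon_1=\min\Big\{1,\sqrt{\frac{NC}M},\sqrt{\frac{N(C\wedge A)}T}\Big\},\qquad
\varepsilon_2=\min\Big\{\bar\sigma,\sqrt{\frac{\bar\sigma NA}T}\Big\}.
$$

**Theorem 2 (minimax regret).** *For all $S,H\ge4$, $A\ge2$, $C\ge2$, $\sigma\in[0,1]$ and $M,T\ge1$,*
$$
c\,T(\varepsilon_1+\varepsilon_2)\le\mathcal R^*(T)\lesssim T(\varepsilon_1+\varepsilon_2).
$$
*CaP attains the upper bound with a budget that depends only on $N,A,M,T,C,\sigma$.*

*Sketch of Proof*: For the upper bound we optimize $B$ in Corollary 1. The lower bound uses three logging policies. The first spreads its samples over about $C\wedge A$ actions. The second misses the optimal action on mass $\sigma$. The third covers the optimal action, but in states too rare for it to be observed. $\square$

The theorem says when to leave pessimism. The term $\varepsilon_1$ begins to fall at $T=(C\wedge A)\max\{N,M/C\}$. The term $\varepsilon_2$ begins to fall at $T=NA/\bar\sigma$, when exploring outside the data becomes worthwhile. Before both times, LCB is minimax optimal.

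Since $T(\varepsilon_1+\varepsilon_2)$ is nondecreasing in $T$, Remark 1 gives a single run that meets this rate at all horizons with high probability.

### 5.2 Regret against the logging policy

The best budget depends on $\sigma$. No algorithm can avoid this dependence, because protecting the logging policy has a cost.

**Theorem 3 (the trade-off is necessary).** *Let $S\ge4$, $A\ge2$, $H\ge4\log_2(2S)$, $B>0$ and $\sigma\in(0,1]$. Suppose an algorithm has $\mathbb E[R^{\log}(T)]\le B$ whenever the logging policy is deterministic and optimal. Then there is an instance with a deterministic logging policy and a $(1,\sigma)$-covered optimal policy on which*
$$
\mathbb E[R(T)]\ge c\,\sigma T\min\{1,NA/B\}.
$$

*Sketch of Proof*: With probability $\sigma$ the episode enters a bandit with order $NA$ arms. A learner that explores too little to lose $B$ when the logged arm is best overlooks a better arm. $\square$

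For deterministic logging policies, Corollary 1 matches this up to logarithms throughout the range
$$
T\sqrt{N/M}\le B\le\min\{\sigma T,\sqrt{\sigma NAT}\},
$$
using budget $0$ if $B<N$. The left end is the LCB guarantee against the logging policy. The right end is the unconstrained minimax regret.

### 5.3 Linear MDPs

The gain from capping is not confined to tabular problems. Let the state space be countable, with known features $\phi(x)\in\mathbb R^d$ of norm at most $1$. As in Jin et al. (2020), assume that for each layer and each $V$ with values in $[0,1]$,
$$
\mathbb E_x[r+V(s')]=\phi(x)^\top\theta_V\quad\text{with}\quad\|\theta_V\|\le2\sqrt d .
$$
In each layer, let $\Lambda_t$ be the identity plus $\sum\phi\phi^\top$ over all data, offline and online, available before episode $t$. Let $\hat\theta_t=\Lambda_t^{-1}\sum\phi\,(r+V_t(s'))$. With $\beta=cd\sqrt{\log(2dH(M+T)/\delta)}$ for a large enough $c$, and any $\lambda>0$, play greedily with respect to
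$$
Q_t(x)=\big[\phi(x)^\top\hat\theta_t+\ell_t(x)-\min\{2\ell_t(x),\lambda\}\big]_0^1,\qquad \ell_t(x)=\beta\|\phi(x)\|_{\Lambda_t^{-1}} .
$$

**Proposition 1.** *With probability at least $1-\delta$, for all $t\le T$, all $C,\sigma$ and all $(C,\sigma)$-covered $\pi$,*
$$
R^\pi(t)\lesssim Hd^3/\lambda+tH\big(\sqrt{d^3C/M}+\sigma\lambda\big),
$$
*where the hidden logarithm is $\log(2dHMT/\delta)$.*

Tuning $\lambda$ gives $TH\sqrt{d^3C/M}+H\sqrt{\sigma d^3T}$. We do not claim that the powers of $d$ and $H$ are optimal.

## 6 Proof of the main theorem (Theorem 1)

### Step 0: The probability space

For logged data, generate the second group of trajectories from independent stacks, one per state. The stack of $s$ holds i.i.d. triples $(a,r,s')$ with $a\sim\mu(\cdot|s)$, and each visit reads the next entry.

By Lemma 1(b), outside an event of probability $3Ne^{-L}$, two things hold for every $s$. The first group visits $s$ between $M'd^\mu(s)/2-L$ and $2M'd^\mu(s)+L$ times. The second group visits it at least $M'd^\mu(s)/2-L$ times, hence at least $m(s)$ times.

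The kept data are then the first $m(s)$ entries of each stack, so it suffices to analyze the algorithm run on those entries. Given the first group and the actions in those entries, the outcomes follow the fixed-count model.

On the same event, $Md^\mu(s)/16-3L\le m(s)\le Md^\mu(s)/4$. Outside a further event of probability $NAe^{-L}$, we have $m(s,a)\ge m(s)\mu(a|s)/2-L$ for all pairs. Hence, for every state or original pair $z$,
$$
Md^\mu(z)\ge192L\quad\Longrightarrow\quad m(z)\ge Md^\mu(z)/64.\tag{3}
$$

Steps 1–4 are conditional on the counts. Imitation pairs then have fixed outcome laws, and there are at most $2NA$ pairs in all.

For each pair, draw in advance independent batches of sizes $n_0=m(x)$ and $n_{j+1}=\max\{1,2n_j\}$, where batch $0$ is the offline sample. Recorded visits read these batches in order, and unrecorded visits use fresh randomness. A *configuration* $\mathbf j$ specifies a current batch for each pair. Write $V^{\mathbf j}$ for the resulting solution of (2). Its values in a layer depend only on the batches of that layer and later layers.

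When $\psi_x$ is finite, it is an infimum of affine functions with slopes in $[0,\eta]$ and nonnegative intercepts. It is therefore nondecreasing, and
$$
\psi_x(\alpha v+z)\le\alpha\psi_x(v)+\eta z\qquad(\alpha\ge1,\ v,z\ge0).\tag{4}
$$

### Step 1: A reference value that competes with every policy

Define $V^\dagger$ backward. Let $y(x)$ and $v(x)$ be the mean and variance of $r+V^\dagger(s')$ under $P_x$, and set
$$
g(x)=\min\{y(x),2\psi_x(v(x))\},\qquad Q^\dagger(x)=y(x)-g(x),\qquad V^\dagger(s)=\max_aQ^\dagger(s,a).
$$
Then $V^\dagger$ lies between $0$ and the optimal value function. Consequently $r+V^\dagger(s')\in[0,1]$ almost surely, and along any trajectory
$$
G_h:=\sum_{i<h}r_i+V^\dagger(s_h)\in[0,1].
$$

**Lemma 3.** *For every policy $\pi$, $\;J(\pi)-V^\dagger(s_1)\le c\rho_B(\pi)$.*

*Proof*: Run $\pi$, and let $\mathcal F_h$ be the history up to and including $x_h$. Then
$$
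\mathbb E[G_{h+1}|\mathcal F_h]\le G_h+g(x_h),\qquad\operatorname{Var}(G_{h+1}|\mathcal F_h)=v(x_h).
$$
Let $I_h=\sum_{i\le h}1/m(x_i)$ and $u_h=\min\{\sqrt{LI_h},\gamma I_h,\lambda\}$, so that $\rho_B(\pi)=\mathbb Eu_H$. Let $\tau$ be the first $h$ with $u_h>\eta$, or $H+1$ if there is none.

For $h<\tau$ we have $\psi_{x_h}(v(x_h))\le u_hv(x_h)+z_h$, where $z_h$ depends on the entry that attains $u_h$.

* If $u_h=\sqrt{LI_h}$, take $\zeta=u_h$ in the first entry of (1), and $z_h=\kappa L/(u_hm(x_h))$. Since $\sum_{i\le h}(I_i-I_{i-1})/\sqrt{I_i}\le2\sqrt{I_h}$, these terms sum to at most $2\kappa u_H$.
* If $u_h=\gamma I_h$, take $z_h=\gamma/m(x_h)$. These terms sum to at most $u_H$.
* If $u_h=\lambda$, then $\lambda\le\eta$, so the last entry of (1) is present. Take $z_h=0$.

In the first two cases, the sum is bounded by evaluating at the last step of that type.

Let $\mathsf G=\mathbb E\sum_{h<\tau}g(x_h)$. Lemma 2 with $X_h=1-G_h$ gives $\mathbb E\sum_{h<\tau}u_hv(x_h)\le\mathbb Eu_H+2\eta\mathsf G$. Thus
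$$
\mathsf G\le2(\mathbb Eu_H+2\eta\mathsf G)+(4\kappa+2)\mathbb Eu_H,
$$
so $\mathsf G\le c\,\mathbb Eu_H$. Finally,
$$
J(\pi)=\mathbb EG_{H+1}\le\mathbb EG_\tau+\mathbb P(\tau\le H)\le V^\dagger(s_1)+\mathsf G+\mathbb Eu_H/\eta.\qquad\square
$$

### Step 2: The algorithm dominates the reference

Fix a nonempty batch of size $n$ at $x$, and drop $x$ from the notation. Let $\hat y$ and $\hat v$ be the empirical mean and variance of $r+V^\dagger(s')$. Apply Lemma 1(a) in both directions to this variable and to its squared deviation from $y$. Using $(\hat y-y)^2\le|\hat y-y|$ and the AM–GM inequality, we get, for all $\zeta>0$,
$$
|\hat y-y|\le\frac{\zeta v}2+\frac L{\zeta n}+\frac Ln,\qquad|\hat v-v|\le\frac v2+\frac{6L}n.\tag{5}
$$
This holds for all batches of index at most $T$ outside an event of probability $16NATe^{-L}$. Assume it from now on.

**Lemma 4.** *$V_t\ge V^\dagger$ for all $t\le T$.*

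*Proof*: The unclipped index is a supremum of infima of expressions $\hat y_V+\alpha\hat v_V+\text{constant}$, with $|\alpha|\le\eta$. Each is nondecreasing in every sample value $r+V(s')\in[0,2]$, because the partial derivatives are at least $(1-4\eta)/n$. By backward induction, it suffices to show that the index evaluated at $V^\dagger$ is at least $y-2\psi(v)$.

By (4) and (5), $\psi(\hat v)\le2\psi(v)+6\eta L/n$. So, for every $\zeta\le\eta$,
$$
\hat y+\zeta\hat v+\frac{2L}{\zeta n}-\psi(\hat v)\ \ge\ y-2\psi(v)+\frac Ln\Big(\frac1\zeta-1-12\eta\Big)\ \ge\ y-2\psi(v).
$$
Clipping gives $Q_t\ge Q^\dagger$, since $y\le1$. In the two special cases of (2), either $Q^\dagger(x)=0$ or $Q_t(x)=1$. $\square$

### Step 3: Concentration that charges only for updates

The function $V_t$ depends on the batch used to evaluate it, so (5) does not apply to it. We control its difference from $V^\dagger$ on average over visits.

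For a configuration $\mathbf j$, let $W=(V^{\mathbf j}-V^\dagger)_+\in[0,1]$ and $\omega(x)=\operatorname{Var}_x(W(s'))$. For the outcomes in the current batch of $x$, let $D_i=W(s_i')-\mathbb E_xW(s')$, and define
$$
Z(x,\mathbf j)=\eta\sum_{i=1}^n\big(D_i+3\eta D_i^2-5\eta\,\omega(x)\big).
$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, for fixed $\mathbf j$ we have
$$
\mathbb E\big[e^{Z(x,\mathbf j)}\,\big|\,\text{batches of later layers}\big]\le1.\tag{6}
$$
Write $W_t,\omega_t,Z_t$ for these quantities at the configuration of episode $t$.

Give $x$ the weight $w_t(x)=1/\max\{1,2n\}$ if $Q_t(x)>0$, and $w_t(x)=0$ otherwise. Let $x_{i,h}$ be the pairs visited in episode $i$, and let $\Gamma_t(x)$ be the total weight of the visits to $x$ in the first $t$ episodes.

Suppose $B>0$. The visits made while a given batch is current then have total weight at most $1$, with equality once that batch is replaced. Hence $\Gamma_t(x)\le\log_2(4T)$, and the number of replacements is at most $\sum_x\Gamma_t(x)$.

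**Lemma 5.** *With probability at least $1-\delta/4$, we have $Z_1(x)\le L$ for all $x$ and, if $B>0$, for all $t\le T$,*
$$
\sum_{i\le t}\sum_hw_i(x_{i,h})\,Z_i(x_{i,h})_+\le2L\sum_x\Gamma_t(x).
$$

*Proof*: Fix a sequence of $k\le HT$ pairs, read as an order of batch replacements. It determines configurations $\mathbf j^0,\dots,\mathbf j^k$. Fix also $p\ge1$ couples $(x,i)$ whose batches $(x,\mathbf j^i(x))$ are distinct.

Terms from the same layer use distinct batches, so they are independent given the later layers. Integrating out layers $1,2,\dots,H$ in that order and using (6) gives $\mathbb E\exp\sum Z(x,\mathbf j^i)\le1$. The sum therefore exceeds $(k+p)L$ with probability at most $e^{-(k+p)L}$.

There are at most $(4NAHT)^{k+p}$ choices of sequence and couples. A union bound over them, and over $k\ge0$ and $p\ge1$, costs at most $\sum_{k,p}(\delta/8)^{k+p}\le\delta/4$. On the complement, the case $k=0$, $p=1$ is the first claim.

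Now take the $k$ replacements actually made in the first $t$ episodes. For each batch whose $Z$ exceeds $L$ in some configuration where it is current, select the configuration with the largest value. The selected excesses $Z-L$ sum to at most $kL$. Each batch carries weight at most $1$, so the left side of the lemma is at most $L\sum_x\Gamma_t(x)+kL$. Finally, $k\le\sum_x\Gamma_t(x)$. $\square$

### Step 4: The total overestimation

Let $U$ be the set of pairs at which a cap binds for the reference:
$$
U=\big\{x:\ \psi_x(v(x))<b\big(v(x),\kappa L/m(x)\big)\big\}.
$$
It contains every pair with $m(x)=0$ and finite penalty. For $x\in U$, let
$$
\zeta_x=\min\Big\{\eta,\frac{\psi_x(v(x))}{32\,v(x)}\Big\},\qquad\text{with }\zeta_x=\eta\text{ if }v(x)=0 .
$$

Fix an episode, and define the Bellman error $e(x)=Q_t(x)-\mathbb E_x[r+V_t(s')]$. Dropping $t$ and $x$, put
$$
a=\min\Big\{3,\ \frac{2wZ_+}\eta+\frac{8Lw}{\zeta_x}\mathbf 1_{x\in U}\Big\},\qquad f=\frac{24Lw}\eta\mathbf 1_{x\notin U}.
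$$

We always have $f\le1$. Indeed, let $x\notin U$ and $Q_t(x)>0$, so that $n\ge m\ge1$. By (4), $\psi(0)\ge\psi(v)-\eta\ge\kappa L/(\eta m)-\eta$. The unclipped index is thus at most $3-(\kappa-2)L/(\eta m)$. It is positive, so $f\le12L/(\eta m)\le1$.

**Lemma 6.** *For every pair, $\;e\le-g/16+5\eta\omega+a-f$.*

*Proof*: If $a=3$, the claim follows from $e,g,f\le1$. This covers the case $n=0$, $Q_t(x)=1$. If $Q_t(x)=0$, then $a=f=0$, and $e\le-y\le-g$ by Lemma 4.

It remains to treat $n\ge1$, $Q_t(x)>0$ and $a<3$. Here $Q_t(x)$ is at most the unclipped index. Let $\hat\omega=\frac1n\sum D_i^2$. By Lemma 4, $V_t=V^\dagger+W$, so $\hat v_{V_t}\le2\hat v+2\hat\omega$ and $\hat v\le2\hat v_{V_t}+2\hat\omega$. With (5), this gives
$$
\hat v_{V_t}\le3v+2\hat\omega+\frac{12L}n,\qquad v\le4\hat v_{V_t}+4\hat\omega+\frac{12L}n .
$$
By (4), the second inequality implies $\psi(\hat v_{V_t})\ge\psi(v)/4-\eta\hat\omega-3\eta L/n$. Substituting these bounds and (5) into (2) gives, for every $\zeta\le\eta$,
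$$
e\le-\frac{\psi(v)}4+4\Big(\zeta v+\frac L{\zeta n}\Big)+\frac1n\sum_i(D_i+3\eta D_i^2).
$$
The last term equals $5\eta\omega+2wZ/\eta$.

If $x\in U$, take $\zeta=\zeta_x$. The first two terms are then at most $-\psi(v)/8+8Lw/\zeta_x$.

If $x\notin U$, minimize over $\zeta$, so that the second term is $4b(v,L/n)$. Replacing $\zeta$ by $\zeta/\sqrt\kappa$ shows that $b(v,\kappa z)\ge\sqrt\kappa\,b(v,z)$. Hence $\psi(v)\ge128\,b(v,L/n)$, and the first two terms are at most
$$
-\psi(v)/8-12\,b(v,L/n)\le-\psi(v)/8-f .
$$
In both cases $\psi(v)/8\ge g/16$. $\square$

Write $\langle F\rangle=\mathbb E_{\pi_t}\sum_hF(x_h)$. For the greedy pair $x$ at a state $s$,
$$
W(s)\le Q_t(x)-Q^\dagger(x)=e(x)+g(x)+\mathbb E_xW(s').
$$
Apply Lemma 2 with $X_h=W(s_h)$, $u_h=1$, $\tau=H+1$ and $q=g+5\eta\omega+a$. Since $X_{H+1}=0$, it gives $\langle\omega\rangle\le2\langle g+a\rangle+10\eta\langle\omega\rangle$. Therefore $5\eta\langle\omega\rangle\le\langle g+a\rangle/16$. The penalty thus cancels the variance term in Lemma 6, and
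$$
V_t(s_1)-J(\pi_t)=\langle e\rangle\le\tfrac{17}{16}\langle a\rangle-\langle f\rangle.\tag{7}
$$

If $B=0$, then $U$ is empty and the configuration never changes. Lemma 5 gives $a\le f/12$, so (7) is nonpositive. The theorem follows from Lemmas 3 and 4.

Now let $B\ge N$. Let $\Sigma_a$ and $\Sigma_f$ be the sums of $a$ and $f$ over the pairs actually visited in the first $t$ episodes. Both functions are determined before each episode, and their sums over an episode are at most $3H$ and $H$. By Lemma 1(b), outside an event of probability $2e^{-L}$, the sum of (7) over these episodes is at most $\frac{17}8\Sigma_a-\frac12\Sigma_f+7HL$. By Lemma 5,
$$
\Sigma_a\le\frac{4L}\eta\sum_x\Gamma_t(x)+8L\sum_{x\in U}\frac{\Gamma_t(x)}{\zeta_x},\qquad\Sigma_f=\frac{24L}\eta\sum_{x\notin U}\Gamma_t(x).
$$
Pairs outside $U$ contribute a nonpositive amount, because $17/2\le12$. Using $\zeta_x\le\eta$, we conclude that for all $t\le T$,
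$$
\sum_{i\le t}\big(V_i(s_1)-J(\pi_i)\big)\le26L\log_2(4T)\sum_{x\in U}\frac1{\zeta_x}+7HL.\tag{8}
$$

### Step 5: The caps respect the budget

**Lemma 7.** *If $B\ge N$, then on the event of Step 0 and outside a further event of probability $2Ne^{-L}$, we have $\sum_xm(x)v(x)\le\gamma B$.*

*Proof*: For fixed counts, the sum is at most $M\le\gamma B$. For logged data we use the imitation action.

Let $\bar y(s)$ and $\bar v(s)$ be the mean and variance of $r+V^\dagger(s')$ when the action at $s$ is drawn from $\mu$. Condition on the first group and on the stacks of later layers. This fixes $m(s)$ and $V^\dagger$ on the next layer, and leaves the $m(s)$ kept actions i.i.d.

Suppose $m(s)\ge1$. Apply Lemma 1(a) to $y(s,a)$, and Lemma 1(b) to $\mathbb E_{s,a}(r+V^\dagger(s')-\bar y(s))^2$. This gives
$$
y(s,\mathrm{im})\ge\bar y(s)-\frac{\bar v(s)}8-\frac{5L}{m(s)},\qquad v(s,\mathrm{im})\le2\bar v(s)+\frac L{m(s)} .
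$$
Now $V^\dagger(s)\ge y(s,\mathrm{im})-2\eta\,v(s,\mathrm{im})$, and also $\bar y(s)-V^\dagger(s)\le1$. So, for every $s$,
$$
\bar y(s)-V^\dagger(s)\le\bar v(s)/4+\min\{1,6L/m(s)\}.
$$
By (3), $d^\mu(s)\min\{1,6L/m(s)\}\le384L/M$.

Apply Lemma 2 under $\mu$ with $X_h=1-G_h$, $u_h=1$ and $\tau=H+1$, where $\mathcal F_h$ is now the history up to $s_h$. After rearranging, it gives $\sum_sd^\mu(s)\bar v(s)\le2+1536NL/M$.

The variance of a mixture is at least the average of the variances. Using also $m(s)\le Md^\mu(s)/4$,
$$
\sum_xm(x)v(x)\le\sum_sm(s)\,v(s,\mathrm{im})\le\frac M2\sum_sd^\mu(s)\bar v(s)+NL\le M+769NL.
$$
This is at most $\gamma B$, because $\lambda B\ge N$. $\square$

We now bound $\sum_{x\in U}1/\zeta_x$ according to the entry that attains the penalty.

* Imitation pairs contribute at most $32N/\eta\le cB$.
* Pairs with penalty $\lambda v$ exist only if $\lambda=NA/B\le\eta$. They contribute at most $32NA/\lambda=32B$.
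* Pairs with penalty $\gamma/m$ have $1/\zeta_x\le1/\eta+32mv/\gamma$. By Lemma 7 they contribute at most $cB$, provided there are at most $B$ of them.

That last count is clear if $B\ge NA$. Otherwise $\lambda=1$ and $\gamma\ge2\kappa L/\eta$. Membership in $U$ gives $\gamma/m<\eta v+\kappa L/(\eta m)$, so $mv/\gamma>1$, and Lemma 7 bounds the number of such pairs by $B$.

Since $H\le B$, the right side of (8) is at most $cBL\log(4T)$. By Lemmas 3 and 4,
$$
R^\pi(t)\le t\big(J(\pi)-V^\dagger(s_1)\big)+\sum_{i\le t}\big(V_i(s_1)-J(\pi_i)\big)\le ct\rho_B(\pi)+cBL\log(4T).
$$
The failure probabilities add up to at most $32NAHTe^{-L}=\delta$. $\square$

## 7 Conclusions

In an MDP, pessimism and optimism can be combined separately at each state-action pair. Doing so reduces the cost of exploration by the square root of the uncovered mass. It gives the minimax regret, up to logarithms, over the whole range from offline to online learning. The budget expresses a choice between protecting the logging policy and insuring against gaps in the data, and Theorem 3 shows that every algorithm must make this choice.

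Three questions remain open. We proved optimality for each $(C,\sigma)$ with a tuned budget, and optimality of the trade-off in $\sigma$, but not that one budget gives the best possible bounds for all $C$ at once. We did not determine the sharp rate when transitions are shared across layers. For linear MDPs we have no matching lower bound.

## Appendix: Omitted Proofs

### A.1 Proof of Corollary 1

Work on the event of Theorem 1, which includes (3). Let $\pi$ be $(C,\sigma)$-covered. Let $E$ be the event that every pair on its trajectory satisfies $d^\pi(x)\le Cd^\mu(x)$ and $Md^\mu(x)\ge192L$. The policy visits at most $N$ pairs with positive probability, so (3) gives
$$
\mathbb P_\pi(E^c)\le\sigma+192LNC/M,\qquad\mathbb E_\pi[I\mathbf 1_E]\le64NC/M .
$$
By Jensen's inequality and the definition of $\gamma$,
$$
\rho_B(\pi)\lesssim\lambda\bar\sigma+\min\Big\{\sqrt{\frac{NC}M},\ \frac{NC}B+\lambda\frac{NC}M,\ \lambda\Big\}\le2\lambda\bar\sigma+\min\Big\{\sqrt{\frac{NC}M},\frac{NC}B,\lambda\Big\}.
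$$
This proves the second claim. For $\pi=\mu$, the first display holds with $C=1$, $\sigma=0$ and $N_\mu$ in place of $N$. Hence $\rho_B(\mu)\lesssim\min\{1,N_\mu/M\}+\sqrt{N_\mu/M}$, which proves the first claim. $\square$

### A.2 A testing lemma

Both lower bounds are built from *sites*. A site is entered with probability $p$ in each episode, whatever the learner does. There the learner chooses one of the arms $0,\dots,k$, which leads to an absorbing good state on success and an absorbing bad state on failure. Any other option has a fixed success probability of at most $1/2$.

Let $H'=\lfloor H/2\rfloor$. All arms lie in layers up to $H'+1$. The only rewards are $1/H$ per step in the good state, from layer $H'+2$ on. A success is therefore worth a fixed amount in $[1/4,1]$.

Fix $\Delta\in(0,1/4]$. Under hypothesis $0$, arm $0$ succeeds with probability $1/2$ and the other arms with probability $1/2-\Delta$. Hypothesis $j\ge1$ raises arm $j$ to $1/2+\Delta$ and leaves the rest of the MDP unchanged. Let $r_j$ be the expected regret incurred at the site under hypothesis $j$, in units of one success.

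**Lemma 8.** *Suppose that, for each $j$, the laws of the offline data under hypotheses $0$ and $j$ are within $1/8$ in total variation. If $r_0\le\min\{pT\Delta/8,\ k/(32\Delta)\}$, then $\frac1k\sum_{j\ge1}r_j\ge pT\Delta/4$.*

*Proof*: Let $F_j\in[0,1]$ be the average over $t\le T$ of the probability that $\pi_t$ chooses arm $j$ on entering the site. Then
$$
r_0\ge pT\Delta\sum_{j\ge1}\mathbb E_0F_j,\qquad r_j\ge pT\Delta(1-\mathbb E_jF_j).
$$
Under hypothesis $j$, replace the law of the offline data by its law under hypothesis $0$. This changes $\mathbb E_jF_j$ by at most $1/8$. By the chain rule, the relative entropy of the experiment under hypothesis $0$ with respect to this modified one is at most $16\Delta^2pT\,\mathbb E_0F_j$. Pinsker's and Jensen's inequalities give
$$
\frac1k\sum_{j\ge1}\mathbb E_jF_j\le\frac18+\frac{r_0}{kpT\Delta}+\sqrt{\frac{8\Delta r_0}k}\le\frac34.\qquad\square
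$$

### A.3 Proof of Theorem 2

**Upper bound.** Let $B_1=T\varepsilon_1$ if the third entry attains $\varepsilon_1$, and $B_1=0$ otherwise. Let $B_2=T\varepsilon_2$ if $\bar\sigma T\ge NA$, and $B_2=0$ otherwise. Each is $0$ or at least $N$.

With $B=B_1+B_2$, the three terms of Corollary 1 are at most $T(\varepsilon_1+\varepsilon_2)$, $T\varepsilon_1$ and $T\varepsilon_2$. Take $\delta=1/(M+T)\le\varepsilon_1$ to pass to expectations.

**Lower bound.** Each layer has a waiting state, a good state, a bad state and $S-3$ further states. The further states in layers $2,\dots,H'+1$ are sites, so there are $n=(S-3)H'\ge N/12$ of them. The episode starts in the waiting state.

Given $p\le1/n$, choose the transitions from the waiting states, independently of the action, so that each site is entered with probability $p$. At a site, $k+1$ actions are the arms, and any others succeed with probability $1/2-\Delta$.

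Draw the hypotheses of the sites independently: $0$ with probability $1/2$, and otherwise uniformly from $\{1,\dots,k\}$. Suppose $\Delta^2\le k/(pT)$, so that $k/(32\Delta)\ge pT\Delta/32$. Lemma 8, applied conditionally on the other sites, gives $r_0+\frac1k\sum_{j\ge1}r_j\ge pT\Delta/32$ at each site. Provided its offline condition holds, the average regret is thus at least
$$
npT\Delta/256.\tag{9}
$$

We use three logging policies. Each plays arm $0$ with probability at least $1/2$ and agrees with the optimal policy outside the sites. Its success probability at a site is then at least $3/8$, against at most $3/4$ for the optimal policy. Outside the sites, the occupancy ratio is therefore at most $2\le C$.

*(i) Spread-out data.* Take $p=1/n$ and $k=\min\{A-1,\lfloor C/2\rfloor\}\ge(C\wedge A)/4$. The logging policy plays each of the arms $1,\dots,k$ with probability $1/C$, and arm $0$ otherwise. The optimal policy is $(C,0)$-covered. Let
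$$
\Delta=\min\Big\{\frac14,\sqrt{\frac{nk}T},\sqrt{\frac{nC}{512M}}\Big\}.
$$
By Pinsker's inequality, the offline distance is at most $\sqrt{8\Delta^2Mp/C}\le1/8$. So (9) is at least $cT\varepsilon_1$.

In the next two cases, take $k=A-1$ and $\Delta=\min\{1/4,\sqrt{k/(pT)}\}$. Then (9) is at least $cT\Phi(np)$, where $\Phi(u)=\min\{u,\sqrt{uNA/T}\}$.

*(ii) Missing actions.* If $\sigma>0$, take $p=\sigma/n$ and let the logging policy always play arm $0$. The optimal policy is $(C,\sigma)$-covered, and the offline laws coincide. This gives $cT\Phi(\sigma)$.

*(iii) Rare states.* Take $p=\min\{1/n,C/(8M)\}$. The logging policy plays the optimal arm with probability $1/C$, and arm $0$ otherwise. The optimal policy is $(C,0)$-covered.

The offline data under two hypotheses can be coupled to agree unless some trajectory enters the site and takes the branch of probability $1/C$. That has probability at most $Mp/C\le1/8$. This case gives $cT\Phi(\min\{1,NC/M\})$.

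The function $\Phi$ is nondecreasing and subadditive, so $\varepsilon_2=\Phi(\bar\sigma)\le\Phi(\sigma)+\Phi(\min\{1,NC/M\})$. The largest of the three bounds proves the theorem. $\square$

### A.4 Proof of Theorem 3

Choose the integer $q$ with $2^q\le S-3<2^{q+1}$. From the initial state, the episode moves to an absorbing idle state with probability $1-\sigma$. Otherwise it moves to the root of a deterministic binary tree of depth $q$, which the learner descends by its actions.

The $2^q\ge S/4$ leaves begin lanes that run through layers $q+2,\dots,H'+1$. In a lane state, action $1$ continues along the lane, or leads to the bad state at its end. Each of the other $A-1$ actions is an arm.

The assumption on $H$ gives $H'-q\ge H/4$. The tree and lanes thus form a single site with $p=\sigma$ and $k+1=2^q(H'-q)(A-1)$ arms, where $k\ge NA/64$.

The logging policy goes deterministically to arm $0$, so the offline data have the same law under all hypotheses. Under each hypothesis some optimal policy is $(1,\sigma)$-covered, since it can agree with the logging policy on the idle path.

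Under hypothesis $0$ the logging policy is optimal, so $r_0\le4B$. Take $\Delta=\min\{1/4,k/(128B)\}$, which ensures $r_0\le k/(32\Delta)$. By Lemma 8, either $r_0>\sigma T\Delta/8$ or some $r_j\ge\sigma T\Delta/4$. In both cases, one of the instances has expected regret at least
$$
\sigma T\Delta/32\ge c\,\sigma T\min\{1,NA/B\}.\qquad\square
$$

### A.5 Proof of Proposition 1

**Confidence bounds.** We follow the covering argument of Jin et al. (2020). Let $n=M+T$. In each layer, every $V_t$ has the form
$$
s\mapsto\max_a\big[\phi^\top\theta+\max\{-\ell,\ell-\lambda\}\big]_0^1,\qquad\ell=\sqrt{\phi^\top\Sigma\phi},
$$
with $\|\theta\|\le2n$, $\Sigma\succeq0$ and $\|\Sigma\|_F\le\beta^2\sqrt d$. Two such functions differ by at most $\|\theta-\theta'\|+\|\Sigma-\Sigma'\|_F^{1/2}$. The class thus has a $1/n$-net in the supremum norm of logarithmic size $O(d^2\log(2dn\beta))$.

For a fixed $V$, the regression noises $\xi_i=r_i+V(s_i')-\phi_i^\top\theta_V$ are conditionally $1$-subgaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta'$, at all times,
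$$
\Big\|\sum_i\phi_i\xi_i\Big\|_{\Lambda^{-1}}^2\le\log\det\Lambda+2\log(1/\delta').
$$
Take a union bound over the net and the layers. Passing from the net to the whole class changes the norm by at most $2$, and the ridge bias adds at most $2\sqrt d$. So, with probability at least $1-\delta/2$, for all $t$ and $x$,
$$
\big|\phi(x)^\top\hat\theta_t-\mathbb E_x[r+V_t(s')]\big|\le\ell_t(x).
$$

**Regret.** Let $p(x)=\min\{2\ell_1(x),\lambda\}$. Since $\ell_t\le\ell_1$ and $(2\ell-\lambda)_+\le\ell^2/\lambda$,
$$
\min\big\{1,\mathbb E_x[r+V_t(s')]-p(x)\big\}\le Q_t(x)\le\mathbb E_x[r+V_t(s')]+\ell_t(x)^2/\lambda.
$$
By backward induction, the left inequality gives $V_t(s_1)\ge J(\pi)-\mathbb E_\pi\sum_hp(x_h)$. Telescoping the right inequality along $\pi_i$ then yields
$$
R^\pi(t)\le t\,\mathbb E_\pi\sum_hp(x_h)+\frac1\lambda\sum_{i\le t}\sum_h\mathbb E_{\pi_i}\ell_i(x_h)^2 .
$$

In each layer, measure the feature of each of the $n$ trajectories in the inverse of the matrix built from the earlier ones. By the elliptical potential lemma, these squared norms sum to at most $2d\log(1+n)$. By Lemma 1(b), with probability at least $1-\delta/2$, their conditional means sum to $\lesssim d$ in every layer.

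The online terms give $\sum_i\mathbb E_{\pi_i}\ell_i(x_h)^2\lesssim d^3$. Since the matrices increase, the offline terms give $\mathbb E_\mu\ell_1(x_h)^2\lesssim d^3/M$. Finally, split according to whether $d^\pi(x_h)\le Cd^\mu(x_h)$:
$$
\mathbb E_\pi\,p(x_h)\le2\sqrt{C\,\mathbb E_\mu\ell_1(x_h)^2}+\sigma\lambda\lesssim\sqrt{d^3C/M}+\sigma\lambda .
$$
Summing over $h$ completes the proof. $\square$
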